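# A Short Proof of the Random Scaling Limit for Distributed Contextual Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Yan and Liu, the pivotal limit of the randomly scaled parameter estimator in a network of ε-greedy learners. One mean square estimate and one summation by parts reduce the theorem to the classical martingale limit theorem. The statistic depends only on the endpoint and an $L^2$ norm of the partial sum path, so the uniform remainder estimate at the center of earlier proofs is not needed. Second moments suffice, and the initial learning rate is unrestricted. A short convexity argument then recovers the functional central limit theorem under the same hypotheses. We also state a covariance condition that the original proof uses tacitly, verify it when the best arm is unique, and show that it cannot be omitted.

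**Key words.** Contextual bandit, distributed stochastic gradient descent, random scaling, summation by parts, functional central limit theorem

## 1 Introduction

In a distributed contextual bandit, several agents repeatedly observe a context, choose an arm and collect a reward. Their reward models share an unknown parameter, which they estimate by communicating with neighbors. Chen et al. [2] treat a single agent by combining ε-greedy exploration with inverse probability weighted stochastic gradient descent (SGD). Yan and Liu [15] extend this scheme to a network. Their main result [15, Theorem 3.1] says that each agent's averaged estimator, normalized by the random scaling of Kiefer et al. [9], has a limit law free of unknown parameters. An agent can therefore compute confidence intervals from its own iterates.

The established route to such a result passes through a functional central limit theorem (FCLT) for the iterates. Following Polyak and Juditsky [14], one solves the linearized recursion by products of matrices. This leaves a weighted sum of noise terms whose weights depend on the endpoint of summation. The sum is not a martingale, and it has to be bounded uniformly over all endpoints.

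Lee et al. [10] obtain this bound from moments of order at least $2/(1-\kappa)$, where $t^{-\kappa}$ is the order of the learning rate. Li et al. [11] lower the requirement to $2+\delta$ moments for Local SGD. Li, Liang and Zhang [12] allow Markovian data. They identify the same remainder as the most delicate term and devote a separate lemma to it. Their recent paper [13] derives rates from this decomposition. The proof in [15] combines two coupled error recursions, a weighted Lyapunov function and a five-term expansion, and refers to [14] and [10] for the matrix weights and the uniform bound.

This note simplifies the argument in three places.

- **Pivotal limit.** Summation by parts leaves one significant remainder, the current error divided by the learning rate. Its second moment at time $s$ is $O(s^\kappa)=o(s)$. This alone makes it negligible in both the numerator and the denominator of the statistic. We need no matrix products, no higher moments and no uniform bound on this remainder.
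- **Convergence rate.** The squared norm of the stacked error is itself a Lyapunov function. A single recursion gives the mean square rate, and the consensus rate follows at once.
- **Functional limit.** The FCLT for the iterates is no longer a step in the proof, but it follows from the same identity. In each eigendirection of the Hessian, the partial sums are updated by convex combination with a process that has a Brownian limit.

Several ingredients are known. Summation by parts is a standard route to the ordinary central limit theorem for averaged iterates, see Fort [5], and is akin to Gordin's martingale approximation [6]. The separation of average and disagreement appears in Bianchi et al. [1], and the comparison of the noise with its value at the optimum in [14, 15]. That integral functionals can converge without uniform tightness is also classical [4]. Our contribution is to combine these ideas so that the difficult step disappears, and to add the convexity argument. The only substantial result we quote is the martingale FCLT, on which [15] also relies.

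Section 2 describes the algorithm and proves the convergence rate. Section 3 proves the two limit theorems and compares our hypotheses with those of [15]. The Appendix concerns only the covariance condition and is not used in the proofs of the limit theorems. The regret and value results of [15] are not considered here.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $[a]$ for the integer part of $a$, $\mathbf 1$ for the vector of $n$ ones, and $\otimes$ for the Kronecker product. The symbol $\Rightarrow$ means weak convergence in the Skorokhod space on $[0,1]$, and $W$ is a standard Wiener process of the appropriate dimension. Constants $C$ do not depend on time and may change between occurrences.

## 2 Problem Setting and Algorithm

There are $n$ agents, indexed by $\mathcal V=\{1,\dots,n\}$, and $K$ arms. Agent $i$ has a context distribution $\mathcal P_{X_i}$, a reward distribution $\mathcal P_{Y_i|X_i,A_i}$, a reward model $\mu_i(a,x;\beta)$ and a loss $\ell_i(\beta;o)$. Here $\beta\in\mathbb R^{Kp}$ and $o=(x,a,y)$. Let $\mathbb E_r$ denote expectation over $O_i=(X_i,A_i,Y_i)$ when $A_i$ is uniform and independent of $X_i$. The target $\beta^*$ is the minimizer of
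$$
L(\beta)=\sum_{i=1}^n L_i(\beta),\qquad L_i(\beta)=\mathbb E_r\,\ell_i(\beta;O_i).
$$
Let $d_i(x;\beta)$ be an arm that maximizes $\mu_i(\cdot,x;\beta)$, with ties broken by a fixed rule. Let $\mathcal F_t$ be generated by all observations up to time $t$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Algorithm 1** (ε-DSGDCB [15]). Fix initial points $\beta_{i,0}$, rates $\gamma_t>0$ and $\varepsilon_t\in[0,1]$, and a communication matrix $\mathbf M=[m_{ij}]$. Set $\pi_{i,0}\equiv1/K$. For $t=0,1,\dots$, agent $i$ takes three steps.

1. It obtains $o_{i,t+1}=(x,a,y)$, where, given $\mathcal F_t$, the context $x$ follows $\mathcal P_{X_i}$, the arm $a$ follows $\pi_{i,t}(\cdot\mid x)$, and the reward $y$ follows $\mathcal P_{Y_i|X_i,A_i}(\cdot\mid x,a)$.
2. With $\omega_{i,t}=1/(K\pi_{i,t}(a\mid x))$ and $g_{i,t}(\beta)=\omega_{i,t}\nabla\ell_i(\beta;o_{i,t+1})$, it sets
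$$
\beta_{i,t+1}=\sum_{j=1}^n m_{ij}\beta_{j,t}-\gamma_{t+1}\,g_{i,t}(\beta_{i,t}).\tag{2.1}
$$
3. With $\bar\beta_{i,t+1}=\frac1{t+1}\sum_{k=1}^{t+1}\beta_{i,k}$, it sets
$$
\pi_{i,t+1}(a\mid x)=\varepsilon_{t+1}/K+(1-\varepsilon_{t+1})\,1_{\{a=d_i(x;\bar\beta_{i,t+1})\}}.
$$

We work under four standing assumptions.

**Assumption 2.1.** *(i) $L$ is $\mu$-strongly convex for some $\mu>0$. (ii) $\nabla^2L(\beta^*)$ is positive definite, and for some $c$ and all $\beta$,*
$$
\|\nabla L(\beta)-\nabla^2L(\beta^*)(\beta-\beta^*)\|\le c\|\beta-\beta^*\|^2 .
$$

**Assumption 2.2.** *For each $i$, the map $\nabla\ell_i(\cdot;O_i)$ has a Lipschitz constant $c_{L,i}(O_i)$ with $\mathbb E_r\,c_{L,i}^2(O_i)<\infty$, and $\mathbb E_r\|\nabla\ell_i(\beta^*;O_i)\|^2<\infty$.*

**Assumption 2.3.** *$\mathbf M\mathbf 1=\mathbf 1$, $\mathbf 1^T\mathbf M=\mathbf 1^T$, and $\|\mathbf M-\mathbf 1\mathbf 1^T/n\|\le1-\rho$ for some $\rho\in(0,1]$.*

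**Assumption 2.4.** *$\varepsilon_t\to\varepsilon_\infty>0$, and $\gamma_t=m_0(t+m_1)^{-\kappa}$ with $m_0,m_1>0$ and $\frac12<\kappa<1$.*

All four are among the hypotheses of [15, Theorem 3.1]. The individual losses $L_i$ need not be convex, and $\nabla L_i(\beta^*)$ need not vanish.

We first record the effect of the weights. Choose $t_0\ge1$ such that $\varepsilon_t>0$ for all $t\ge t_0$. The nonzero values of the policies are bounded away from zero, so almost surely $\omega_{i,t}\le B$ for a constant $B$. Summing over the arms gives, for $f\ge0$,
$$
\mathbb E_t[\omega_{i,t}f(o_{i,t+1})]\le\mathbb E_rf(O_i),\quad\text{with equality if }t\ge t_0.\tag{2.2}
$$
Assumption 2.2 permits differentiation under $\mathbb E_r$ and makes each $\nabla L_i$ Lipschitz. Together with (2.2), it gives for $\mathcal F_t$-measurable $\beta$
$$
\begin{gathered}
\mathbb E_t\|g_{i,t}(\beta^*)\|^2\le C,\qquad \mathbb E_t\|g_{i,t}(\beta)-g_{i,t}(\beta^*)\|^2\le C\|\beta-\beta^*\|^2,\\
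\mathbb E_t\,g_{i,t}(\beta)=\nabla L_i(\beta)\quad\text{if }t\ge t_0.
\end{gathered}\tag{2.3}
$$
In particular, every iterate is square integrable.

Stack the errors $\beta_{i,t}-\beta^*$ into a vector $\theta_t$, and the gradients $g_{i,t}(\beta_{i,t})$ into $G_t$. Let $\Delta_t$ and $\hat G_t$ be their averages over the agents. Put
$$
J=\tfrac1n\mathbf 1\mathbf 1^T\otimes\mathbf I_{Kp},\qquad N=\mathbf M\otimes\mathbf I_{Kp}-J,\qquad D_t=\theta_t-J\theta_t .
$$
Then $J$ is an orthogonal projection, $J\theta_t=\mathbf 1\otimes\Delta_t$, $JN=NJ=0$ and $\|N\|\le1-\rho$. The update (2.1) becomes
$$
\theta_{t+1}=J\theta_t+ND_t-\gamma_{t+1}G_t.\tag{2.4}
$$

**Theorem 2.1.** *Under Assumptions 2.1–2.4, $\mathbb E\|\theta_t\|^2=O(\gamma_t)$ and $\mathbb E\|D_t\|=O(\gamma_t)$.*

*Proof.* Let $t\ge t_0$, $\gamma=\gamma_{t+1}$ and $\nu=\mu/n$. By (2.3), we have $\mathbb E_t\|G_t\|^2\le C(1+\|\theta_t\|^2)$ and $\mathbb E_tG_t=F(\theta_t)$, where $F(v_1,\dots,v_n)=(\nabla L_i(\beta^*+v_i))_{i\in\mathcal V}$ is Lipschitz. Strong convexity gives
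$$
\langle J\theta_t,F(J\theta_t)\rangle=\langle\Delta_t,\nabla L(\beta^*+\Delta_t)\rangle\ge\mu\|\Delta_t\|^2=\nu\|J\theta_t\|^2 .
$$
Since $\|F(\theta_t)-F(J\theta_t)\|\le C\|D_t\|$ and $\|F(\theta_t)\|\le C(1+\|\theta_t\|)$, it follows that
$$
\langle J\theta_t+ND_t,F(\theta_t)\rangle\ge\nu\|J\theta_t\|^2-C\|D_t\|(1+\|\theta_t\|).
$$
The vectors $J\theta_t$ and $ND_t$ are orthogonal, so squaring (2.4) yields
$$
\mathbb E_t\|\theta_{t+1}\|^2\le(1-2\nu\gamma)\|J\theta_t\|^2+(1-\rho)\|D_t\|^2+C\gamma\|D_t\|(1+\|\theta_t\|)+C\gamma^2(1+\|\theta_t\|^2).
$$
The third term is at most $\frac\rho2\|D_t\|^2+C\gamma^2(1+\|\theta_t\|^2)$. Also $\|\theta_t\|^2=\|J\theta_t\|^2+\|D_t\|^2$ and $\gamma\to0$. Hence, for some $C_0$ and all large $t$,
$$
\mathbb E\|\theta_{t+1}\|^2\le(1-\nu\gamma_{t+1})\,\mathbb E\|\theta_t\|^2+C_0\gamma_{t+1}^2 .\tag{2.5}
$$

We finish by the usual induction, as in Chung [3]. Because $\gamma_t-\gamma_{t+1}=o(\gamma_{t+1}^2)$, there is a time $t_1$ from which both (2.5) and
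$$
0\le(1-\nu\gamma_{t+1})\gamma_t\le\gamma_{t+1}-\tfrac\nu2\gamma_{t+1}^2
$$
hold. Choose $C_1\ge2C_0/\nu$ with $\mathbb E\|\theta_{t_1}\|^2\le C_1\gamma_{t_1}$. Then (2.5) gives $\mathbb E\|\theta_t\|^2\le C_1\gamma_t$ for every $t\ge t_1$.

In particular, $\mathbb E\|G_t\|$ is bounded. By (2.4), $\|D_{t+1}\|\le(1-\rho)\|D_t\|+\gamma_{t+1}\|G_t\|$. Since $\gamma_t/\gamma_{t+1}\to1$, the sequence $b_t=\mathbb E\|D_t\|/\gamma_t$ eventually satisfies $b_{t+1}\le(1-\rho/2)b_t+C$, and so it is bounded. □

## 3 Statistical Inference

Section 3.1 proves the pivotal limit. Section 3.2 adds the functional limit, and Section 3.3 examines the hypotheses.

### 3.1 Parameter Inference

The conditional covariance of the total gradient at the optimum is
$$
S_t=\operatorname{Cov}\Big(\sum_{j=1}^n g_{j,t}(\beta^*)\,\Big|\,\mathcal F_t\Big).
$$
The proof in [15] takes $S_t$ to be one fixed matrix $S$, in the step that identifies the conditional covariances $S_{t,k}$ there with $S/(tn^2)$. We use only the following weaker property.

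**Assumption 3.1.** *There is a deterministic matrix $S$ such that $\frac1t\sum_{k=1}^tS_k\to S$ in probability.*

Put $\Sigma=\nabla^2L(\beta^*)^{-1}S\,\nabla^2L(\beta^*)^{-1}$. We quote the martingale FCLT in the following special case of [8, Theorem VIII.3.33], in which uniform integrability supplies the Lindeberg condition.

**Lemma 3.1** (Martingale FCLT). *Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable random vectors with $\mathbb E_k\zeta_k=0$. Suppose that $\{\|\zeta_k\|^2\}$ is uniformly integrable and that $\frac1t\sum_{k=1}^t\mathbb E_k[\zeta_k\zeta_k^T]$ converges in probability to a deterministic matrix $\Gamma$. Then $t^{-1/2}\sum_{k=1}^{[tr]}\zeta_k\Rightarrow\Gamma^{1/2}W(r)$.*

**Theorem 3.1.** *Let Assumptions 2.1–2.4 and 3.1 hold. For every $i\in\mathcal V$ and every $w\in\mathbb R^{Kp}$ with $w^T\Sigma w>0$,*
$$
\frac{\sqrt t\,w^T(\bar\beta_{i,t}-\beta^*)}{\sqrt{w^TR_{i,t}w}}\xrightarrow{d}W(1)\left[\int_0^1(W(r)-rW(1))^2dr\right]^{-1/2},\tag{3.1}
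$$
*where*
$$
R_{i,t}=\frac1{t^2}\sum_{s=1}^t\Big[\sum_{k=1}^s(\beta_{i,k}-\bar\beta_{i,t})\Big]\Big[\sum_{k=1}^s(\beta_{i,k}-\bar\beta_{i,t})\Big]^T
$$
*and the ratio is read as $0$ when its denominator vanishes.*

*Proof.* Fix $i$, and write $Q_s=\sum_{k=1}^s(\beta_{i,k}-\beta^*)$ and $H=\nabla^2L(\beta^*)/n$.

**Step (i): summation by parts.** Define
$$
u_k=\frac{\Delta_{k+1}}{\gamma_{k+1}},\qquad \zeta_k=\mathbb E_k\hat G_k-\hat G_k,\qquad \eta_k=H\Delta_k-\mathbb E_k\hat G_k+\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)\Delta_k .
$$
Averaging (2.1) over the agents gives $\Delta_{k+1}=\Delta_k-\gamma_{k+1}\hat G_k$. After division by $\gamma_{k+1}$, this reads $u_k=u_{k-1}-H\Delta_k+\zeta_k+\eta_k$. Summing over $k$, we get
$$
H\sum_{k=1}^s\Delta_k=z_s-u_s,\qquad z_s:=u_0+\sum_{k=1}^s(\zeta_k+\eta_k).\tag{3.2}
$$
The $i$-th block of $D_k$ is $D_{i,k}=\beta_{i,k}-\beta^*-\Delta_k$. Therefore
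$$
Q_s=Z_s-H^{-1}u_s,\qquad Z_s:=H^{-1}z_s+\sum_{k=1}^sD_{i,k}.\tag{3.3}
$$

For $k\ge t_0$, the vector $\mathbb E_k\hat G_k$ lies within $C\|D_k\|$ of $\nabla L(\beta^*+\Delta_k)/n$. By Assumption 2.1(ii),
$$
\|\eta_k\|\le C\big(\|D_k\|+\|\Delta_k\|^2+k^{\kappa-1}\|\Delta_k\|\big).
$$
Theorem 2.1 and $\frac12<\kappa<1$ now give
$$
\mathbb E\|\eta_k\|+\mathbb E\|D_k\|\le C\big(k^{-\kappa}+k^{\kappa/2-1}\big)=o(k^{-1/2}),\qquad \mathbb E\|u_k\|^2\le C(k+1)^\kappa.\tag{3.4}
$$

**Step (ii): the martingale.** Let $\zeta_k^*=-\frac1n\sum_jg_{j,k}(\beta^*)$. Since $\nabla L(\beta^*)=0$, we obtain from (2.3), for $k\ge t_0$,
$$
\mathbb E_k\zeta_k^*=0,\qquad \mathbb E_k[\zeta_k^*\zeta_k^{*T}]=\frac{S_k}{n^2},\qquad \mathbb E\|\zeta_k-\zeta_k^*\|^2\le\mathbb E\|\hat G_k+\zeta_k^*\|^2\le C\,\mathbb E\|\theta_k\|^2\to0.\tag{3.5}
$$
With $v_j=\nabla\ell_j(\beta^*;O_j)$, inequality (2.2) shows that
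$$
\sup_k\mathbb E\big[\|g_{j,k}(\beta^*)\|^2\,1_{\{\|g_{j,k}(\beta^*)\|>b\}}\big]\le B\,\mathbb E_r\big[\|v_j\|^2\,1_{\{B\|v_j\|>b\}}\big]\to0\quad\text{as }b\to\infty.
$$
Thus $\{\|\zeta_k^*\|^2\}$ is uniformly integrable, and by (3.5) so is $\{\|\zeta_k\|^2\}$. By (3.5) and the Cauchy–Schwarz inequality, $\mathbb E_k[\zeta_k\zeta_k^T]-S_k/n^2\to0$ in $L^1$. Hence Lemma 3.1 applies with $\Gamma=S/n^2$.

For all $s\le t$, the remaining terms of $z_s$ and $Z_s$ are bounded by a constant times $\|u_0\|+\sum_{k\le t}(\|\eta_k\|+\|D_k\|)$. This variable has mean $o(\sqrt t)$ by (3.4). Consequently
$$
t^{-1/2}z_{[tr]}\Rightarrow n^{-1}S^{1/2}W(r),\qquad t^{-1/2}Z_{[tr]}\Rightarrow\Sigma^{1/2}W(r).\tag{3.6}
$$

**Step (iii): the ratio.** Put $\varphi_t(r)=t^{-1/2}w^TQ_{[tr]}$ and $\psi_t(r)=t^{-1/2}w^TZ_{[tr]}$, and consider the seminorm
$$
\Lambda_t(f)=\left[\int_0^1\Big(f(r)-\frac{[tr]}t f(1)\Big)^2dr\right]^{1/2}.
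$$
The $s$-th inner sum in $R_{i,t}$ equals $Q_s-\frac stQ_t$, which vanishes at $s=0$ and $s=t$. So the statistic in (3.1) is exactly $\varphi_t(1)/\Lambda_t(\varphi_t)$. By (3.3) and (3.4),
$$
\sup_{0\le r\le1}\mathbb E\,|\varphi_t(r)-\psi_t(r)|^2\le Ct^{\kappa-1}\to0.\tag{3.7}
$$
Taking $r=1$ shows that $\varphi_t(1)-\psi_t(1)\to0$ in $L^2$. Integrating over $r$ shows that
$$
\mathbb E|\Lambda_t(\varphi_t)-\Lambda_t(\psi_t)|^2\le\mathbb E\,\Lambda_t(\varphi_t-\psi_t)^2\to0.
$$
We may therefore replace $\varphi_t$ by $\psi_t$ in the pair $(\varphi_t(1),\Lambda_t(\varphi_t))$. Replacing $[tr]/t$ by $r$ changes $\Lambda_t(f)$ by at most $|f(1)|/t$. Now (3.6) and the continuous mapping theorem give
$$
\big(\varphi_t(1),\Lambda_t(\varphi_t)\big)\xrightarrow{d}\sqrt{w^T\Sigma w}\,\left(W(1),\Big[\int_0^1(W(r)-rW(1))^2dr\Big]^{1/2}\right).
$$
The second coordinate of the limit is almost surely positive, and (3.1) follows by division. □

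The saving occurs in (3.7), where the supremum stands outside the expectation. Bounding the supremum of the path itself is the step for which [10, 15] assume high moments.

### 3.2 The Functional Limit

The proof in [15] also yields an FCLT for the iterates, displayed there as (3.11). It too holds with second moments only.

**Theorem 3.2.** *Under Assumptions 2.1–2.4 and 3.1, for every $i\in\mathcal V$,*
$$
\frac1{\sqrt t}\sum_{k=1}^{[tr]}(\beta_{i,k}-\beta^*)\Rightarrow\Sigma^{1/2}W(r),\qquad r\in[0,1].
$$

*Proof.* By (3.3) and (3.6), it suffices to show that $\max_{s\le t}\|u_s\|=o_p(\sqrt t)$. Work in an orthonormal eigenbasis of $H$. Fix one coordinate, with eigenvalue $\lambda>0$, and keep the symbols $u_s,z_s$ for that coordinate. By (3.2) and $\Delta_{s+1}=\gamma_{s+1}u_s$, the sequence $h_s=z_s-u_s$ satisfies
$$
h_{s+1}=h_s+\lambda\gamma_{s+1}u_s=(1-\lambda\gamma_{s+1})h_s+\lambda\gamma_{s+1}z_s .
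$$
Choose $s_0$ with $\lambda\gamma_{s_0}\le1$. For $s\ge\tau\ge s_0$, the number $h_s$ is a convex combination of $h_\tau=z_\tau-u_\tau$ and $z_\tau,\dots,z_{s-1}$. Hence
$$
|u_s|=|z_s-h_s|\le|u_\tau|+\max_{\tau\le k\le s}|z_s-z_k| .
$$
Fix a positive integer $q$, and take for $\tau$ the last of the points $\tau_j=s_0+[jt/q]$, $0\le j<q$, that does not exceed $s$. For $t\ge q$ this gives
$$
\max_{s_0\le s\le t}\frac{|u_s|}{\sqrt t}\le\sum_{j=0}^{q-1}\frac{|u_{\tau_j}|}{\sqrt t}+\max_{\substack{k,s\le t\\|s-k|\le2t/q}}\frac{|z_s-z_k|}{\sqrt t}.
$$
For fixed $q$, the sum tends to zero in $L^1$ by (3.4). The last term is at most the modulus of continuity, at scale $2/q$, of a process with a continuous weak limit, by (3.6). It therefore vanishes in probability when $t\to\infty$ and then $q\to\infty$. The finitely many indices $s<s_0$ are negligible. □

### 3.3 Discussion of the Hypotheses

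Theorem 3.1 omits three hypotheses of [15, Theorem 3.1]: the noise moments of order at least $2/(1-\kappa)$, the upper bound on $\gamma_0$, and the upper bound on $\gamma_t/\gamma_{t+1}$. The last one has to be removed. It forces $\gamma_t/\gamma_{t+1}-1=O(\gamma_{t+1}^2)=o(1/t)$, whereas the prescribed learning rates satisfy $\gamma_t/\gamma_{t+1}-1\sim\kappa/t$.

Two conditions that are tacit in [15] are explicit here. The first is $w^T\Sigma w>0$. This factor is cancelled at the end of the proof in [15], and for $w=0$ the statistic is $0/0$. The second is Assumption 3.1, which replaces the identity $S_t\equiv S$ used there. In general $S_t$ is random, because it depends on the current policy. It converges under the following natural conditions.

**Proposition 3.1.** *Let Assumptions 2.1–2.4 hold, and let $o_{1,t+1},\dots,o_{n,t+1}$ be independent given $\mathcal F_t$. Suppose that, for every $i$ and $\mathcal P_{X_i}$-almost every $x$, each $\mu_i(a,x;\cdot)$ is continuous at $\beta^*$ and $\mu_i(\cdot,x;\beta^*)$ has a unique maximizer. Then Assumption 3.1 holds.*

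*Proof.* See Section 4.1. □

Zhang et al. [16] show that tied arms can destroy asymptotic normality in bandits, and Guo and Xu [7] study the related effect of policies that fail to converge. Random scaling does not remove this obstruction.

**Proposition 3.2.** *There is an instance satisfying Assumptions 2.1–2.4, with rewards in $[0,1]$, uniformly bounded gradients $G_t$ and arbitrarily small $\gamma_0$, in which (3.1) fails for a vector $w$ such that $w^TS_tw$ is bounded away from zero.*

*Proof.* See Section 4.2. □

Thus Assumption 3.1 cannot simply be deleted, even if the moment condition and the bound on $\gamma_0$ from [15] are restored.

## 4 Appendix

### 4.1 Proof of Proposition 3.1

*Proof.* Let $v_j=\nabla\ell_j(\beta^*;O_j)$. For $t\ge t_0$, conditional independence and (2.2) give $S_t=\sum_j\Gamma_j(\bar\beta_{j,t},\varepsilon_t)$, where
$$
\Gamma_j(\beta,\varepsilon)=\mathbb E_r\left[\frac{v_jv_j^T}{\varepsilon+K(1-\varepsilon)1_{\{A_j=d_j(X_j;\beta)\}}}\right]-\nabla L_j(\beta^*)\nabla L_j(\beta^*)^T .
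$$
For almost every $x$, the arm $d_j(x;\beta)$ is constant for $\beta$ near $\beta^*$. By dominated convergence, $\Gamma_j$ is continuous at $(\beta^*,\varepsilon_\infty)$. Theorem 2.1 implies $\bar\beta_{j,t}\to\beta^*$ in $L^1$, so $S_t\to S:=\sum_j\Gamma_j(\beta^*,\varepsilon_\infty)$ in probability. The matrices $S_t$ are uniformly bounded by (2.3). The convergence therefore holds in $L^1$ and passes to the averages. □

### 4.2 Proof of Proposition 3.2

*Proof.* Take $n=p=1$, $K=2$, a constant context and the reward model $\mu_1(a,x;\beta)=\beta_{[a]}$, the $a$-th coordinate of $\beta$. For either arm, let the reward be uniform on $\{0,1\}$. Arm 2 is a control with known mean, and the loss is
$$
\ell_1(\beta;x,1,y)=(\beta_{[1]}-y)^2,\qquad \ell_1(\beta;x,2,y)=(\beta_{[2]}-\tfrac12)^2 .
$$
Then $\beta^*=(\frac12,\frac12)^T$ and $H=\mathbf I_2$. Start at $\beta^*$, set $\varepsilon_t=1/100$, and use any learning rate from Assumption 2.4 with $\gamma_0\le1/200$. Assumptions 2.1–2.4 hold. The second coordinate stays at $\frac12$. Each update of the first is a convex combination with a reward, so that coordinate stays in $[0,1]$ and $G_t$ is uniformly bounded.

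Take $w=(1,0)^T$, and let $Q_t$ and $\zeta_t^*$ now denote first coordinates. For $t\ge1$, the policy gives arm 1 probability $199/200$ if $Q_t>0$, probability $1/200$ if $Q_t<0$, and one of these two if $Q_t=0$. The variable $\zeta_t^*$ is bounded, and its conditional variance $\sigma_t^2=w^TS_tw$ is one quarter of the reciprocal of this probability. With $v=50/199$, we thus have
$$
\sigma_t^2\in\{v,199v\},\qquad \sigma_t^2=v\ \text{ if }Q_t>0,\qquad \sigma_t^2=199v\ \text{ if }Q_t<0 .
$$
Let $U_t=\sum_{k=1}^{t-1}\zeta_k^*$. Relations (3.2)–(3.5) do not use Assumption 3.1. Together with the orthogonality of the martingale differences $\zeta_k-\zeta_k^*$, they give $\mathbb E|Q_t-U_t|=o(\sqrt t)$.

Suppose that (3.1) holds. Its limit is symmetric and has no atom at zero, so $\liminf_tP(Q_t<0)\ge\frac12$. Hence
$$
\mathbb EU_t^2=\sum_{k=1}^{t-1}\mathbb E\sigma_k^2\ge(100v+o(1))\,t.\tag{4.1}
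$$
Since $\mathbb EU_k^2\le199vk$ and the increments are bounded,
$$
\mathbb EU_{k+1}^4-\mathbb EU_k^4=6\,\mathbb E[U_k^2\sigma_k^2]+O(\sqrt k)\le6(199v)^2k+O(\sqrt k),
$$
and therefore
$$
\mathbb EU_t^4\le\big(3(199v)^2+o(1)\big)\,t^2.\tag{4.2}
$$

Next write $x^+=\max(x,0)$. If $Q_k\le0$, then $U_k^+\le|Q_k-U_k|$. So in all cases $U_k^+\sigma_k^2\le vU_k^++199v|Q_k-U_k|$. The function $(x^+)^3$ has the Lipschitz second derivative $6x^+$, and Taylor's formula gives
$$
\mathbb E(U_{k+1}^+)^3-\mathbb E(U_k^+)^3=3\,\mathbb E[U_k^+\sigma_k^2]+O(1)\le3v\,\mathbb EU_k^++o(\sqrt k).
$$
Let $b=\limsup_t\mathbb EU_t^+/\sqrt t$, which is finite. Summing over $k$ and using Jensen's inequality, we find $b^3\le2vb$, so $b^2\le2v$. As $\mathbb EU_t=0$,
$$
(\mathbb E|U_t|)^2=4(\mathbb EU_t^+)^2\le(8v+o(1))\,t.\tag{4.3}
$$
Hölder's inequality gives $(\mathbb EU_t^2)^3\le(\mathbb E|U_t|)^2\,\mathbb EU_t^4$. Inserting (4.1)–(4.3) yields $10^6\le24\cdot199^2=950424$, a contradiction. □
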